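\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\wc}{\rightharpoonup}
\newcommand{\pt}{\partial_t}
\newcommand{\ee}{\mathbf e}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{A short proof of well posedness and optimality conditions for a
parabolic model of glioma therapy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the main results of Garavello and Rossi on a
  $3\times3$ parabolic system for the viral therapy of glioma, with
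  Neumann conditions and with bounded nonnegative data and controls. One
  contraction, on an explicit invariant set and on the whole time
  interval, gives existence, positivity and pointwise bounds. The same
  inequality gives uniqueness and both Lipschitz and weak-to-strong
  dependence on the control. For convex control sets we deduce that
  optimal controls exist, if the set is closed and the integrands of the
  cost are continuous and convex in the control, and that they satisfy a
  variational inequality, if the integrands are $C^1$. The adjoint system
  printed in the original preprint needs a transposition, as an example
  shows.
\end{abstract}

\section{Introduction}

Oncolytic viruses infect tumor cells, multiply inside them, and are
released when the cells die. Garavello and Rossi~\cite{GR} describe their
use against glioma by three reaction--diffusion equations, for the
uninfected cells, the infected cells and the virus, and take the infusion
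rate as a control. Their main results are global well posedness, the
existence of optimal controls, and first order necessary conditions. The
aim of this note is to prove all three by a shorter argument.

The proof in~\cite{GR} constructs a local solution, bounds it a priori
and continues it. Dependence on the control requires a further set of
energy estimates. Optimal controls are found by passing to the limit in
the equations, with the help of interior H\"older estimates and the
Ascoli--Arzel\`a theorem. The necessary conditions rest on the
differentiability of the control-to-state map. Local theory followed by a
priori bounds is also the standard route for general systems which
preserve positivity~\cite{Pierre}, and differentiation of the state is
the standard route to optimality conditions~\cite{Troltzsch}. A recent
treatment of a related class, with unequal diffusivities and data of any
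sign, uses truncation, Schauder's theorem, $L^\infty$ estimates and the
implicit function theorem~\cite{CCM}.

We work on a bounded smooth domain, with bounded nonnegative initial data
and controls with values in $[0,U]$. The results are the following.
\begin{itemize}
\item There is a unique global solution. It is nonnegative, obeys
  explicit bounds, and depends on the control in a Lipschitz way
  (Theorems~\ref{thm:existence} and~\ref{thm:dependence}, with
  Remark~\ref{rmk:U}). This contains \cite[Theorems 3.1, 3.2 and
  4.1]{GR}.
\item An optimal control exists in every nonempty closed convex set of
  controls, if the integrands of the cost are continuous and convex in
  the control (Theorem~\ref{thm:optimal}). This contains \cite[Theorem
  5.1]{GR}.
\item If the integrands are $C^1$, a local minimizer in a convex set
  satisfies a variational inequality (Theorem~\ref{thm:necessary}). This
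  is \cite[Theorem 6.1]{GR}, under weaker hypotheses and with a corrected
  adjoint system. Without the correction the statement is false
  (Remark~\ref{rmk:adjoint}).
\end{itemize}
All references to~\cite{GR} are to the preprint of December 2022; we make
no claim about the wording of the journal version.

The simplification comes from three observations. First, add a large
multiple of the unknown to both sides of the system. Then the bounds that
one wants to prove define a set which is invariant under the plain Picard
map. The solution is therefore built at once on $[0,T]$, with no local
theory, truncation or continuation. Second, the contraction inequality
shows that the state is a Lipschitz function of $Ku$, where $u$ is the
control and $K$ is the solution operator of a heat equation. As $K$ is
compact, weak convergence of controls gives strong convergence of states,
and no limit has to be taken in the nonlinear equations. Third, the
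difference of two states can be tested directly against the adjoint
state. The only remainder is one quadratic term, so the linearized system
is not needed. The only equation for which we quote any theory is the
scalar heat equation with constant coefficients.

Each device is classical, and the contribution lies in combining them.
The bounds, and the use of the total cell density to cancel the infection
term, are taken from~\cite{GR}. The shift is familiar from monotone
iteration~\cite{Sattinger}, invariant convex sets go back
to~\cite{Weinberger,CCS}, and the weighted norm is
Bielecki's~\cite{Bielecki}. Weak-to-strong continuity was derived from
Duhamel's formula in~\cite{BMS}; see also \cite[Lemma 2]{CPSA}, for
globally Lipschitz equations with finitely many control channels.
Expanding the increment of the cost by means of an adjoint state is usual
in proofs of Pontryagin's principle; see~\cite{RZ}.

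Section~\ref{sec:def} fixes the problem and the notation.
Sections~\ref{sec:existence} and~\ref{sec:dependence} establish well
posedness. Section~\ref{sec:optimal} treats the existence of optimal
controls and Section~\ref{sec:necessary} the necessary conditions.
Appendix~\ref{sec:heat} states what we need about the heat equation.

\section{Basic definitions and notations}
\label{sec:def}

Let $\Omega\subset\R^N$ be a bounded domain with smooth boundary, let
$T>0$ be arbitrary, and put $Q=(0,T)\times\Omega$. Fix positive constants
$\alpha,\beta,\delta_1,\delta_2,\delta_v,b,B,U$. The state
$y=(\rho_1,\rho_2,v)$ lists the densities of uninfected cells, infected
cells and virus. It solves
\begin{equation}
  \label{eq:system}
  \pt y-\Delta y=F(y)+u\,\ee_3,\qquad
  \partial_\nu y=0 \text{ on }\partial\Omega,\qquad y(0)=y_o,
\end{equation}
where $\ee_1,\ee_2,\ee_3$ is the standard basis of $\R^3$ and
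\[
  F(y)=\begin{pmatrix}
    (\alpha-\delta_1)\rho_1-\beta\rho_1v\\
    \beta\rho_1v-\delta_2\rho_2\\
    b\delta_2\rho_2-B\rho_1v-\delta_vv
  \end{pmatrix}.
\]
Thus $F(y)=\Lambda y+\rho_1v\,d$, with a constant matrix $\Lambda$ and
$d=(-\beta,\beta,-B)$. Throughout the paper
\[
  y_o=(\rho_{1,o},\rho_{2,o},v_o)\in L^\infty(\Omega;[0,\infty)^3),
  \qquad u\in\cU_0:=L^2(Q;[0,U]).
\]

Let $W$ be the space of $\eta\in L^2(0,T;H^1(\Omega))$ with
$\pt\eta\in L^2(0,T;H^1(\Omega)^*)$. From now on $\Delta$ is the weak
Neumann Laplacian,
$\langle\Delta\eta,\varphi\rangle=-\int_\Omega\nabla\eta\cdot\nabla\varphi$
for $\varphi\in H^1(\Omega)$, and equations hold in $H^1(\Omega)^*$ for
a.e.\ $t$. The notion of solution is that of~\cite{GR}.

\begin{definition}
  A \emph{solution} of~\eqref{eq:system} on $[0,T]$ is a function
  $y\in(W\cap L^\infty(Q))^3$ which satisfies the equation in this sense
  and has $y(0)=y_o$.
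\end{definition}

For scalar or vector functions and $\mu\ge0$ we use the norms
\[
  \norm{f}_\mu=\norm{e^{-\mu t}f}_{L^2(Q)},\qquad
  \norm{\eta}_V^2=\max_{t\in[0,T]}\norm{\eta(t)}_{L^2(\Omega)}^2
  +\int_0^T\norm{\eta(t)}_{H^1(\Omega)}^2\,dt .
\]
Note that $e^{-\mu T}\norm{f}_0\le\norm{f}_\mu\le\norm{f}_0$ and
$\norm{\eta}_0\le\norm{\eta}_V$. Set
\begin{align*}
  m_1(t)&=\norm{\rho_{1,o}}_\infty e^{(\alpha-\delta_1)t},\\
  m_2(t)&=\bigl(\norm{\rho_{1,o}}_\infty+\norm{\rho_{2,o}}_\infty\bigr)
          e^{\alpha t},\\
  m_3(t)&=\norm{v_o}_\infty+\bigl(b\delta_2\,m_2(T)+U\bigr)t,
\end{align*}
and
\[
  M=\max\{m_2(T),m_3(T)\},\qquad
  \lambda=1+\delta_1+\delta_2+\delta_v+(\beta+B)M .
\]
Finally, put
\[
  P=\pt-\Delta+\lambda,\qquad G(y)=\lambda y+F(y),
\]
so that the system reads $Py=G(y)+u\,\ee_3$. For $f\in L^2(Q)$ we denote
by $Kf\in W$ the solution of $P\eta=f$, $\eta(0)=0$. Both $P$ and $K$ act
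on vectors componentwise.

\section{Global existence}
\label{sec:existence}

The following lemma will serve for the state, for its dependence on the
control, and for the adjoint state.

\begin{lemma}
  \label{lem:contraction}
  Let $\cC\subset L^2(Q)^3$ be nonempty and closed, let $L>0$, and let
  $\cN:\cC\to L^2(Q)^3$ satisfy
  $\abs{\cN(y)-\cN(\tilde y)}\le L\abs{y-\tilde y}$ a.e.\ in $Q$ for all
  $y,\tilde y\in\cC$. Given $f\in L^2(Q)^3$ and $g\in L^2(\Omega)^3$,
  consider the problem
  \begin{equation}
    \label{eq:abstract}
    Py=\cN(y)+f,\qquad y(0)=g,\qquad y\in\cC\cap W^3 .
  \end{equation}
  \begin{enumerate}
  \item[(a)] For $y\in\cC$, let $\Phi(y)$ be the solution $\eta$ of the
    heat equations $P\eta=\cN(y)+f$, $\eta(0)=g$. If
    $\Phi(\cC)\subset\cC$, then~\eqref{eq:abstract} has a solution.
  \item[(b)] If $y,\tilde y$ solve~\eqref{eq:abstract} with sources
    $f,\tilde f$ and the same $g$, then
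    \[
      \norm{y-\tilde y}_V\le c\,\|K(f-\tilde f)\|_V,\qquad
      c=1+6Le^{2LT}.
    \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  Take $\mu=2L$. By Lemma~\ref{lem:K}(i), for all $y,\tilde y\in\cC$,
  \begin{equation}
    \label{eq:half}
    \norm{K\bigl(\cN(y)-\cN(\tilde y)\bigr)}_\mu
    \le\tfrac12\norm{y-\tilde y}_\mu .
  \end{equation}
  The left-hand side is $\norm{\Phi(y)-\Phi(\tilde y)}_\mu$, so (a)
  follows from Banach's fixed point theorem. In (b) we have
  \[
    y-\tilde y=K\bigl(\cN(y)-\cN(\tilde y)\bigr)+K(f-\tilde f).
  \]
  By~\eqref{eq:half},
  $\norm{y-\tilde y}_\mu\le2\|K(f-\tilde f)\|_\mu$, and so
  $\norm{y-\tilde y}_0\le2e^{2LT}\|K(f-\tilde f)\|_V$. The same identity
  and Lemma~\ref{lem:K}(ii) give
  $\norm{y-\tilde y}_V\le3L\norm{y-\tilde y}_0+\|K(f-\tilde f)\|_V$,
  which proves (b).
\end{proof}

\begin{theorem}
  \label{thm:existence}
  For every $T>0$ and $u\in\cU_0$, problem~\eqref{eq:system} has a unique
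  solution $y_u=(\rho_1,\rho_2,v)$ on $[0,T]$. For every $t\in[0,T]$ it
  satisfies, a.e.\ in $\Omega$,
  \begin{equation}
    \label{eq:bounds}
    \rho_1,\rho_2,v\ge0,\qquad \rho_1\le m_1(t),\qquad
    \rho_1+\rho_2\le m_2(t),\qquad v\le m_3(t).
  \end{equation}
  If also $y_o\in H^1(\Omega)^3$, then $y_u\in L^2(0,T;H^2(\Omega))^3$.
\end{theorem}

\begin{proof}
  Let $\cC$ be the set of $y\in L^2(Q)^3$ which
  satisfy~\eqref{eq:bounds} a.e.\ in $Q$. It is closed and contains $0$.
  Its elements take values in $[0,M]^3$, where $G$ is Lipschitz. We apply
  Lemma~\ref{lem:contraction}(a) with $\cN=G$, $f=u\,\ee_3$ and $g=y_o$.

  Let $y\in\cC$ and $(r_1,r_2,w)=\Phi(y)$. By the choice of $\lambda$,
  \begin{align*}
    Pr_1&=(\lambda+\alpha-\delta_1-\beta v)\rho_1\ge0,\\
    Pr_2&=(\lambda-\delta_2)\rho_2+\beta\rho_1v\ge0,\\
    Pw&=(\lambda-\delta_v-B\rho_1)v+b\delta_2\rho_2+u\ge0.
  \end{align*}
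  Since $Pm_i=m_i'+\lambda m_i$, the same formulas give
  \begin{align*}
    Pr_1&\le(\lambda+\alpha-\delta_1)m_1=Pm_1,\\
    P(r_1+r_2)&=(\lambda+\alpha-\delta_1)\rho_1+(\lambda-\delta_2)\rho_2
                \le(\lambda+\alpha)m_2=Pm_2,\\
    Pw&\le\lambda m_3+b\delta_2\,m_2(T)+U=Pm_3 .
  \end{align*}
  The six functions $r_1$, $r_2$, $w$, $m_1-r_1$, $m_2-r_1-r_2$, $m_3-w$
  are nonnegative at $t=0$. By the maximum principle (H4) they are
  nonnegative in $Q$, that is, $\Phi(y)\in\cC$. Hence there is a solution
  in $\cC$. It is continuous in time with values in $L^2(\Omega)^3$,
  so~\eqref{eq:bounds} holds for every $t$.

  Any two solutions $y,\tilde y$ are bounded by definition, and $G$ is
  Lipschitz on bounded sets. Lemma~\ref{lem:contraction}(b) on the set
  $\{y,\tilde y\}$ therefore gives $y=\tilde y$. The last assertion
  follows from (H3), because $Py_u\in L^2(Q)^3$.
\end{proof}

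\section{Dependence on the control}
\label{sec:dependence}

\begin{theorem}
  \label{thm:dependence}
  There is a constant $C$, depending only on $T$, $U$, the coefficients
  of $F$ and the $L^\infty$ norms of the initial data, such that for all
  $u,\tilde u\in\cU_0$ and $t\in[0,T]$ the difference
  $h=y_u-y_{\tilde u}$ satisfies
  \begin{equation}
    \label{eq:lipschitz}
    \norm{h(t)}_{L^2(\Omega)}^2+\int_0^t\norm{h(s)}_{H^1(\Omega)}^2\,ds
    \le C\norm{u-\tilde u}_{L^2((0,t)\times\Omega)}^2 .
  \end{equation}
  Moreover, if $u_n,u\in\cU_0$ and $u_n\wc u$ weakly in $L^2(Q)$, then
  $\norm{y_{u_n}-y_u}_V\to0$.
\end{theorem}

\begin{proof}
  Let $L$ be a Lipschitz constant of $G$ on $[0,M]^3$.
  Lemmas~\ref{lem:contraction}(b) and~\ref{lem:K}(ii) give
  \begin{equation}
    \label{eq:key}
    \norm{y_u-y_{\tilde u}}_V\le c\norm{K(u-\tilde u)}_V
    \le3c\norm{u-\tilde u}_0 .
  \end{equation}
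  The same argument on $[0,t]$, with the same $\lambda$ and $L$,
  gives~\eqref{eq:lipschitz} with $C=9c^2$. The last assertion follows
  from the first inequality in~\eqref{eq:key} and
  Lemma~\ref{lem:K}(iii).
\end{proof}

\begin{remark}
  \label{rmk:U}
  In~\cite{GR} the bound $U$ is fixed and is not listed among the
  quantities on which $C$ depends. One can indeed take $C$ independent of
  $U$, although we shall not need this. Write $y_u=(\rho_1,\rho_2,v)$,
  let $\tilde\rho_1$ be the first component of $y_{\tilde u}$, and put
  $k=Rh:=(h_1,\,h_1+h_2,\,h_3-Bh_1/\beta)$. The matrix $R$ is invertible,
  $Rd=-\beta\ee_1$ and $R\ee_3=\ee_3$, so
  \[
    \pt k-\Delta k=R\Lambda h-\beta(vh_1+\tilde\rho_1h_3)\,\ee_1
    +(u-\tilde u)\,\ee_3 .
  \]
  Test with $k$ and discard the term $-\beta vh_1^2\le0$. With norms in
  $L^2(\Omega)$,
  \[
    \tfrac{d}{dt}\norm{k}^2+2\norm{\nabla k}^2
    \le C'\norm{k}^2+\norm{u-\tilde u}^2,
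  \]
  where $C'$ depends only on the coefficients of $F$ and on
  $\max_{[0,T]}m_1$. Gronwall's inequality gives~\eqref{eq:lipschitz}.
\end{remark}

\section{Optimal control problem}
\label{sec:optimal}

Given continuous functions $\psi_1:\R^3\to\R$ and
$\psi_2:\R^3\times[0,U]\to\R$, the cost of $u\in\cU_0$ is
\[
  J(u)=\int_\Omega\psi_1(y_u(T))\,dx+\iint_Q\psi_2(y_u,u)\,dx\,dt .
\]
By~\eqref{eq:bounds}, only the values of $\psi_1$ on $[0,M]^3$ and of
$\psi_2$ on $[0,M]^3\times[0,U]$ matter. In particular, $J$ is bounded.

\begin{theorem}
  \label{thm:optimal}
  Assume that $\psi_1,\psi_2$ are continuous and that $\psi_2(y,\cdot)$
  is convex on $[0,U]$ for every $y$. Let $\cU\subset\cU_0$ be nonempty,
  convex and closed in $L^2(Q)$. Then $J$ attains its minimum on $\cU$.
\end{theorem}

\begin{proof}
  The set $\cU$ is weakly sequentially compact, so there is a minimizing
  sequence $u_n\wc u^*\in\cU$. By Theorem~\ref{thm:dependence},
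  $y_{u_n}\to y^*:=y_{u^*}$ in $C([0,T];L^2(\Omega))^3$. Put
  \[
    I(u)=\int_\Omega\psi_1(y^*(T))\,dx+\iint_Q\psi_2(y^*,u)\,dx\,dt .
  \]
  On the compact sets above, uniform continuity gives, for every
  $\varepsilon>0$, a constant $C_\varepsilon$ with
  $\abs{\psi_i(a)-\psi_i(a')}\le\varepsilon+C_\varepsilon\abs{a-a'}$.
  Hence $J(u_n)-I(u_n)\to0$, and $I$ is strongly continuous on $\cU$.
  Being convex, $I$ is then weakly lower semicontinuous, and
  \[
    J(u^*)=I(u^*)\le\liminf_{n\to\infty}I(u_n)
    =\lim_{n\to\infty}J(u_n)=\inf_{\cU}J . \qedhere
  \]
\end{proof}

\begin{remark}
  Theorem 5.1 of~\cite{GR} is the case where $\psi_1$ is convex and
  nonnegative and $\psi_2=\psi_{2,1}(y)+\psi_{2,2}(y)u^p$, with $p\ge1$
  and continuous positive $\psi_{2,1},\psi_{2,2}$. The extension
  in~\cite{GR} to Lipschitz integrands $\psi_2$ convex in $u$ is covered
  as well.
\end{remark}

\section{Necessary optimality conditions}
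\label{sec:necessary}

In this section $\psi_1$ and $\psi_2$ are of class $C^1$; unlike
in~\cite{GR}, their gradients need not be locally Lipschitz. Fix
$u^*\in\cU_0$, and put $y^*=y_{u^*}=(\rho_1^*,\rho_2^*,v^*)$.

\subsection{Adjoint system}

The Jacobian matrix of $F$ along $y^*$ is the bounded function
\[
  A=F'(y^*)=\begin{pmatrix}
    \alpha-\delta_1-\beta v^*&0&-\beta\rho_1^*\\
    \beta v^*&-\delta_2&\beta\rho_1^*\\
    -Bv^*&b\delta_2&-B\rho_1^*-\delta_v
  \end{pmatrix}.
\]
The \emph{adjoint state} $q=(q_1,q_2,q_3)\in W^3$ is the solution of the
Neumann problem
\begin{equation}
  \label{eq:adjoint}
  -\pt q-\Delta q=A^{\top}q+\nabla_y\psi_2(y^*,u^*),\qquad
  q(T)=\nabla\psi_1(y^*(T)).
\end{equation}
It exists and is unique: reverse time and apply
Lemma~\ref{lem:contraction} with $\cC=L^2(Q)^3$ and with $\cN$ the
multiplication by $\lambda+A^\top(T-t,x)$.

\subsection{Increment of the cost and necessary conditions}

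\begin{theorem}
  \label{thm:necessary}
  Let $\psi_1,\psi_2$ be $C^1$ and let $\cU\subset\cU_0$ be convex. Let
  $u^*$ be a local minimizer of $J$ in $\cU$ with respect to the norm of
  $L^r(Q)$, for some $r\in[1,\infty]$, and let $q$
  solve~\eqref{eq:adjoint}. Then
  \begin{equation}
    \label{eq:VI}
    \iint_Q\bigl(q_3+\partial_u\psi_2(y^*,u^*)\bigr)(\bar u-u^*)\,dx\,dt
    \ge0\qquad\text{for all }\bar u\in\cU .
  \end{equation}
\end{theorem}

\begin{proof}
  For $\theta\in(0,1)$ let $u_\theta=u^*+\theta(\bar u-u^*)\in\cU$ and
  $h=y_{u_\theta}-y^*$. We have $\abs{h_i}\le M$ by~\eqref{eq:bounds},
  and $\norm{h}_V=O(\theta)$ by~\eqref{eq:key}. On the compact convex
  sets where $\psi_i$ is evaluated, $\nabla\psi_i$ is bounded and
  uniformly continuous. So for every $\varepsilon>0$ there is
  $C_\varepsilon$ with
  \[
    \abs{\psi_i(a')-\psi_i(a)-\nabla\psi_i(a)\cdot(a'-a)}
    \le\varepsilon\abs{a'-a}+C_\varepsilon\abs{a'-a}^2 .
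  \]
  Integrating, we find, with the derivatives evaluated along
  $(y^*,u^*)$,
  \begin{equation}
    \label{eq:taylor}
    \begin{split}
      J(u_\theta)-J(u^*)={}&\int_\Omega\nabla\psi_1\cdot h(T)
      +\iint_Q\nabla_y\psi_2\cdot h\\
      &+\theta\iint_Q\partial_u\psi_2\,(\bar u-u^*)+o(\theta).
    \end{split}
  \end{equation}
  Since $F(y)=\Lambda y+\rho_1v\,d$, the equation for $h$ is exactly
  \[
    \pt h-\Delta h=Ah+h_1h_3\,d+\theta(\bar u-u^*)\,\ee_3,\qquad h(0)=0 .
  \]
  Apply the integration by parts formula (H1) to $h$ and $q$. The
  gradient terms cancel, and so do $Ah\cdot q$ and $h\cdot A^\top q$.
  What remains is
  \begin{equation}
    \label{eq:duality}
    \int_\Omega\nabla\psi_1\cdot h(T)+\iint_Q\nabla_y\psi_2\cdot h
    =\theta\iint_Qq_3(\bar u-u^*)+\iint_Qh_1h_3\,(d\cdot q).
  \end{equation}
  The last integral is at most
  $\norm{h_1}_0\norm{h_3\,(d\cdot q)}_0$ in absolute value. The first
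  factor is $O(\theta)$. The second tends to $0$ by dominated
  convergence, because $h_3$ is uniformly bounded and tends to $0$ in
  measure. By~\eqref{eq:taylor} and~\eqref{eq:duality}, the quotient
  $(J(u_\theta)-J(u^*))/\theta$ thus tends to the integral
  in~\eqref{eq:VI} as $\theta\to0^+$. This quotient is nonnegative for
  small $\theta$, since $u_\theta\to u^*$ uniformly.
\end{proof}

\begin{remark}
  \label{rmk:adjoint}
  The adjoint system printed in~\cite[Section 6.2]{GR} has $A$ in place
  of $A^\top$, and $\partial_{\rho_2}\psi_2$ in place of
  $\partial_v\psi_2$ in its third equation. With that
  system~\eqref{eq:VI} can fail. Take $\rho_{1,o}=0$, $\psi_1=\rho_2$,
  $\psi_2=0$ and $\cU=\cU_0$. Then $\rho_1=0$ by~\eqref{eq:bounds}, so
  $\rho_2$ does not depend on $u$ and every control is optimal. The
  untransposed system has the solution $q_1=0$,
  $q_2=e^{-\delta_2(T-t)}$ and
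  \[
    q_3=b\delta_2\int_t^Te^{-\delta_v(s-t)}e^{-\delta_2(T-s)}\,ds>0
    \qquad(t<T).
  \]
  This violates~\eqref{eq:VI} for $u^*=U$ and $\bar u=0$.
  System~\eqref{eq:adjoint} gives $q_3=0$ instead.
\end{remark}

\begin{remark}
  The directional derivative of the state \cite[Proposition 6.1]{GR} was
  not used, but it also follows from Lemma~\ref{lem:contraction}. Let
  $\xi$ solve $P\xi=(\lambda+A)\xi+(\bar u-u^*)\ee_3$, $\xi(0)=0$. As $F$
  is quadratic, $h/\theta$ solves the same problem with
  $A_\theta=F'(y^*+h/2)$ in place of $A$. The matrices $A_\theta$ are
  uniformly bounded and tend to $A$ in measure. Part (b) of the lemma,
  with $\cN=\lambda+A_\theta$, gives
  $\norm{h/\theta-\xi}_V\le3c\norm{(A-A_\theta)\xi}_0\to0$, with $c$
  independent of $\theta$.
\end{remark}

\appendix

\section{Preliminary results on the heat equation}
\label{sec:heat}

Let $P=\pt-\Delta+\lambda$, with a constant $\lambda\ge1$ and the weak
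Neumann Laplacian on the bounded smooth domain $\Omega$. We use four
textbook facts. For (H1), (H3) and (H4) see \cite[Chapters 7 and
10]{Salsa}; (H2) is the Aubin--Lions lemma \cite[Chapter 1, Theorem
5.1]{Lions}.

\begin{itemize}
\item[(H1)] $W$ embeds continuously in $C([0,T];L^2(\Omega))$, and for
  $\eta,\zeta\in W$ and $t\in[0,T]$,
  \[
    \int_\Omega\eta(t)\zeta(t)-\int_\Omega\eta(0)\zeta(0)
    =\int_0^t\bigl(\langle\pt\eta,\zeta\rangle
    +\langle\pt\zeta,\eta\rangle\bigr)\,ds .
  \]
\item[(H2)] $W$ embeds compactly in $L^2(Q)$.
\item[(H3)] For $f\in L^2(Q)$ and $g\in L^2(\Omega)$ there is a unique
  $\eta\in W$ with $P\eta=f$ and $\eta(0)=g$. It depends linearly and
  continuously on $(f,g)$. If $g\in H^1(\Omega)$, then
  $\eta\in L^2(0,T;H^2(\Omega))$.
\item[(H4)] If $f\ge0$ and $g\ge0$ in (H3), then $\eta\ge0$.
\end{itemize}

\begin{lemma}
  \label{lem:K}
  For scalar or vector $f$ in $L^2(Q)$, the solution $Kf$ of $P\eta=f$,
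  $\eta(0)=0$ has the following properties.
  \begin{enumerate}
  \item[(i)] $\norm{Kf}_\mu\le\mu^{-1}\norm{f}_\mu$ for every $\mu>0$.
  \item[(ii)] $\norm{Kf}_V\le3\norm{f}_0$.
  \item[(iii)] If $f_n\wc0$ weakly in $L^2(Q)$, then
    $\norm{Kf_n}_V\to0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\eta=Kf$ and $\mu\ge0$. Apply (H1) with $\zeta=e^{-2\mu t}\eta$.
  With unlabeled norms in $L^2(\Omega)$, the Cauchy--Schwarz inequality
  gives, for every $t\in[0,T]$,
  \[
    \tfrac12e^{-2\mu t}\norm{\eta(t)}^2
    +\int_0^te^{-2\mu s}\Bigl(\norm{\nabla\eta}^2
    +(\lambda+\mu)\norm{\eta}^2\Bigr)\,ds
    \le\norm{f}_\mu\norm{\eta}_\mu .
  \]
  Taking $t=T$ proves (i). Taking $\mu=0$ and using $\lambda\ge1$, we get
  \begin{equation}
    \label{eq:interp}
    \norm{Kf}_V^2\le3\norm{f}_0\norm{Kf}_0 ,
  \end{equation}
  and (ii) follows because $\norm{Kf}_0\le\norm{Kf}_V$. By (H2) and (H3),
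  $K$ is a compact operator on $L^2(Q)$. So in (iii) we have
  $\norm{Kf_n}_0\to0$ while $\norm{f_n}_0$ stays bounded,
  and~\eqref{eq:interp} concludes the proof.
\end{proof}

\end{document}
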